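# A short proof, with a boundary correction, of the limit theorems for the estimated shape function

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiménez-Gamero and Pardo-Fernández (2023) stated a pointwise and a weighted $L^2$ central limit theorem for a kernel estimator of the right shape function. We give a short proof of corrected versions of both, with no Taylor expansion in the random bandwidth and no strong approximation of the quantile process. The density is bounded and twice continuously differentiable inside its support, and the moment, kernel, bandwidth and tail conditions are no stronger than the original ones. The correction is a bias term of the order of the bandwidth, present exactly when the density has a positive limit at a finite right endpoint. In that case, which includes the uniform law, the published conclusions are false. In every other case covered by their hypotheses we obtain them unchanged. The strong consistency theorems of that paper follow from our first lemma.

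**Keywords** Shape functions · Kernel estimation · Boundary bias · Weak convergence

## 1 Introduction

Arriaza et al. (2019) proposed the right shape function as a description of the form of a distribution that does not depend on location or scale. Let $X$ have a finite mean, distribution function $F$ and bounded density $f$, and write $x_u=F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The function is

$$R(u)=\mathbb E\{(X-x_u)^+f(X)\},\qquad u\in(0,1).$$

Given independent copies $X_1,\dots,X_n$ of $X$, with empirical distribution function $F_n$, Jiménez-Gamero and Pardo-Fernández (2023), hereafter JP, estimate it by

$$R_n(u)=\frac1n\sum_{i=1}^n\{X_i-F_n^{-1}(u)\}^+\hat f_n(X_i),\qquad 
\hat f_n(x)=\frac1{n\hat h}\sum_{j=1}^nK\Big(\frac{x-X_j}{\hat h}\Big).$$

Here $\hat h=h\hat\sigma/\sigma$, where $h=h_n>0$ is deterministic and $\hat\sigma>0$ estimates a scale parameter $\sigma>0$.

The main results of JP are linear expansions of $\sqrt n(R_n-R)$, at a point and in a weighted $L^2$ space, and the resulting limit laws (their Theorems 6 and 7 and Corollary 2). We know of no proof other than theirs. It splits $R_n$ into four terms and uses uniform convergence of density estimators, a U-statistic projection, a second-order expansion in $\hat h$ and Bahadur's representation. For the $L^2$ result it also uses approximation theorems for the quantile process from Csörgő (1983).

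These results cannot be proved exactly as printed, because the uniform law satisfies their hypotheses and violates their conclusions. We prove expansions that hold under all the original hypotheses and contain one explicit extra term. That term vanishes precisely when the original conclusions are true.

Two observations shorten the argument. First, the derivative of a kernel estimator with respect to the logarithm of its bandwidth is again a kernel estimator, with a kernel of integral zero. A single consistency lemma therefore serves both to replace $\hat f_n$ by $f$ and to replace $\hat h$ by $h$. Second, the effect of estimating the quantile is exactly the uniform quantile process times a difference quotient. This quotient converges pointwise and is bounded in probability, so the $L^2$ expansion follows from the pointwise argument by bounded convergence.

The individual devices are classical. The integration by parts in Lemma 1 goes back to Nadaraya (1965) and Schuster (1969). Lemma 3 is the variance calculation of Hoeffding (1948). It and the convolution form of the bias in Lemma 2 parallel the treatment of $\int f^2$ by Giné and Nickl (2008). The effect of non-smoothness on kernel estimators of $\int f^2$ was studied by van Es and Hoogstrate (1994). Lemma 4 combines an inequality of Csörgő and Révész (1978) with the usual linear bounds for uniform order statistics (Shorack and Wellner 1986). We reprove the forms we need.

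Section 2 states the consistency result and Sect. 3 the limit laws. Section 4 examines the uniform law, and Sect. 5 concludes. The proofs are in Sect. 6.

Throughout, $a=\sup\{x:F(x)=0\}$ and $b=\inf\{x:F(x)=1\}$. The density $f$ is bounded, continuous on $(a,b)$ and zero elsewhere, and $q(u)=f(x_u)$. For a weight $w$ we write $\|g\|_w^2=\int_0^1g^2w$. Limits are taken as $n\to\infty$. We shall use the following assumptions.

**Assumption 1** $K$ is a probability density such that:

- (i) $K$ is Lipschitz continuous with compact support.
- (ii) $K$ is symmetric with support $[-d,d]$, and has two bounded derivatives on $(-d,d)$.

**Assumption 2** $h\to0$, and:

- (i) $\sum_n\exp(-\varepsilon nh^2)<\infty$ for every $\varepsilon>0$.
- (ii) $nh^2\to\infty$ and $nh^4\to0$.

**Assumption 3** $f$ is twice continuously differentiable on $(a,b)$, $\mathbb E(X^2)<\infty$, $\mathbb E\{(1+X^2)|f''(X)|\}<\infty$, and $\sqrt n(\hat\sigma-\sigma)=O_P(1)$.

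Theorems 6 and 7 of JP assume all of this. Indeed, they require $\mathbb E\{(1+X^2)f''(X)^2\}<\infty$, which gives our condition on $f''$ by the Cauchy–Schwarz inequality. Their further condition $\mathbb E\{f'(X)^2\}<\infty$ is not needed.

## 2 Almost sure limit

**Theorem 1** *Suppose that $\mathbb E|X|<\infty$, that $\hat\sigma\xrightarrow{a.s.}\sigma$, and that Assumptions 1 (i) and 2 (i) hold.*

- *(a) If $F^{-1}$ is continuous at $u\in(0,1)$, then $R_n(u)\xrightarrow{a.s.}R(u)$.*
- *(b) If $a$ and $b$ are finite and $F^{-1}$ is continuous on $(0,1)$, then $\sup_{0<u<1}|R_n(u)-R(u)|\xrightarrow{a.s.}0$.*
- *(c) If $\mathbb E(X^2)<\infty$, then $R\in L^2(w)$ and $\|R_n-R\|_w\xrightarrow{a.s.}0$ for every bounded weight $w$.*

This contains Theorems 1–5 and Corollary 1 of JP. For their Theorem 3, note that $F^{-1}$ is continuous wherever $q>0$, and that (b) extends to $u=0,1$ by taking limits.

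## 3 Weak limit

Put $\mu(u)=\mathbb E[f(X)\mathbf 1\{X>x_u\}]$. When $q(u)>0$, consider the centred variables

$$Y_i(u)=2\{(X_i-x_u)^+f(X_i)-R(u)\}+\frac{\mathbf 1\{X_i\le x_u\}-u}{q(u)}\,\mu(u),$$

which are those of JP. With $\kappa=\int_0^\infty zK(z)\,dz>0$, define

$$\Delta(t)=\begin{cases}\kappa f(b-)^2(b-t)&\text{if }b<\infty,\\0&\text{if }b=\infty.\end{cases}$$

The limit $f(b-)$ exists by Lemma 2 below. The remainder to be controlled is

$$r_n(u)=\sqrt n\{R_n(u)-R(u)+h\Delta(x_u)\}-\frac1{\sqrt n}\sum_{i=1}^nY_i(u).$$

**Theorem 2** *Suppose that Assumptions 1, 2 (ii) and 3 hold, and let $u\in(0,1)$ satisfy $q(u)>0$. Then $r_n(u)=o_P(1)$, and hence*

$$\sqrt n\{R_n(u)-R(u)+h\Delta(x_u)\}\xrightarrow{\mathcal L}N\big(0,\mathbb E\{Y_1(u)^2\}\big).$$

For the global result we keep the weight and the tail conditions of JP.

**Theorem 3** *Suppose that Assumptions 1, 2 (ii) and 3 hold, that $q>0$ on $(0,1)$, and that*

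$$\sup_{0<u<1}u(1-u)\frac{|f'(x_u)|}{q(u)^2}\le\gamma<\infty.\tag{1}$$

*Suppose also that $A=\lim_{x\downarrow a}f(x)$ exists and that, if $A=0$, $f$ is nondecreasing on an interval to the right of $a$. Let $w=q^2$. Then $\|r_n\|_w=o_P(1)$, and*

$$\sqrt n\{R_n-R+h\,\Delta\circ F^{-1}\}\xrightarrow{\mathcal L}Z\quad\text{in }L^2(w),$$

*where $Z$ is a centred Gaussian element with covariance function $\mathbb E\{Y_1(u)Y_1(v)\}$.*

**Corollary 1** *Under the hypotheses of Theorems 2 and 3, respectively, the following hold.*

- *(a) If $b=\infty$ or $f(b-)=0$, the term in $\Delta$ vanishes. Thus $\sqrt n\{R_n(u)-R(u)\}\xrightarrow{\mathcal L}N(0,\mathbb E\{Y_1(u)^2\})$ and $n\|R_n-R\|_w^2\xrightarrow{\mathcal L}\|Z\|_w^2$, and Theorems 6 and 7 and Corollary 2 of JP hold as printed.*
- *(b) If $b<\infty$ and $f(b-)>0$, then $\sqrt n\{R_n(u)-R(u)\}\xrightarrow{P}-\infty$ and $n\|R_n-R\|_w^2\xrightarrow{P}\infty$, and those three statements fail.*

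**Remark 1** The gap in the original argument lies in the proof of Theorem 2 of JP, which is reused for their Theorems 6 and 7. It expands a convolution with an error of order $h^2$, and this is not valid within distance $O(h)$ of a jump of $f$. A jump at $a$, as for the exponential law, turns out to be harmless, because $(x-x_u)^+$ is at most of order $h$ there.

## 4 A numerical illustration

Let $X$ be uniform on $(0,1)$, let $K$ be the Epanechnikov kernel of variance one, let $\hat\sigma$ be the sample standard deviation, and take $h=\sigma n^{-\tau}$ with $1/4<\tau<1/2$. This is the simulation design of JP, and it satisfies every hypothesis of their Theorems 6 and 7. Here $\kappa=3\sqrt5/16$ and $\Delta(x_u)=\kappa(1-u)$, so Corollary 1 (b) applies.

The extra term is visible in their tables. For $n=1000$, $\tau=0.35$ and the three largest values of $u$ that they report, the comparison is as follows.

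| $u$ | 0.7 | 0.8 | 0.9 |
|---|---|---|---|
| $-10^3\,h\Delta(x_u)$ | −3.24 | −2.16 | −1.08 |
| $10^3\times$ simulated bias (JP, Table 2) | −2.90 | −2.00 | −0.97 |

For smaller $u$ the agreement is less close at this sample size, since the terms with $i=j$ in $R_n$ add about $K(0)(1-u)^2/(2nh)$.

At $u=0.9$ and $\tau=0.35$, their nominal 95% intervals have coverages 32.9%, 29.6% and 28.2% for $n=250$, $500$ and $1000$. JP attribute the poor coverage to bias, and Corollary 1 shows that this bias is not asymptotically negligible. The level of their test of uniformity is unaffected, because its critical values are simulated.

## 5 Conclusions and further research

Under the hypotheses of JP, one elementary argument gives both the pointwise and the $L^2(q^2)$ expansions of $R_n$, and identifies exactly when a boundary term is needed. We have not treated the other weights that JP mention after their Corollary 2. When $f(b-)>0$, inference based on these limit laws requires an estimate of $\Delta$ or a boundary-corrected kernel, which we leave for future work.

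## 6 Proofs

Below, $M$ denotes a constant that may change from line to line. Neither $M$ nor a factor $o(1)$, $o_P(1)$ or $O_P(1)$ in an inequality depends on $x$, $t$ or $u$.

Let $I_k=((k-1)/n,k/n]$ and $U_i=F(X_i)$, and define

$$D_n=\sup_x|F_n(x)-F(x)|,\qquad \alpha_n(u)=\frac1{\sqrt n}\sum_{i=1}^n(\mathbf 1\{U_i\le u\}-u),\qquad V_n(u)=U_{k:n}\ \ (u\in I_k).$$

Almost surely, $F_n^{-1}=F^{-1}\circ V_n$, $\mathbf 1\{U_i\le u\}=\mathbf 1\{X_i\le x_u\}$, and $\sup_u|V_n(u)-u|\le D_n+1/n\to0$.

We use the strong law of large numbers (SLLN), the central limit theorem for i.i.d. square-integrable elements of a separable Hilbert space, and three classical facts (see Shorack and Wellner 1986; the constant in (F1) is due to Massart 1990).

- **(F1)** $P(D_n>\varepsilon)\le2e^{-2n\varepsilon^2}$ for every $\varepsilon>0$.
- **(F2)** (Donsker) If $\delta_n=o_P(1)$, then $\sup_{|u-v|\le\delta_n}|\alpha_n(u)-\alpha_n(v)|=o_P(1)$.
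- **(F3)** $(U_{k:n})_{k\le n}$ has the law of $(S_k/S_{n+1})_{k\le n}$, where the $S_k$ are partial sums of independent standard exponential variables.

Write $\phi_t(x)=(x-t)^+\le(1+|t|)(1+|x|)$ and $\psi_t=\phi_tf$. Put

$$G(t)=\mathbb E\psi_t(X),\qquad m(t)=\mathbb E[f(X)\mathbf 1\{X>t\}],$$

$$G_n(t)=\frac1n\sum_i\phi_t(X_i)\hat f_n(X_i),\qquad m_n(t)=\frac1n\sum_i\hat f_n(X_i)\mathbf 1\{X_i>t\}.$$

Then $R=G\circ F^{-1}$, $R_n=G_n\circ F_n^{-1}$, $G(t)=\int_t^\infty m$ and $G_n(t)=\int_t^\infty m_n$. For a function $L$, let $L_s(x)=L(x/s)/s$ and $f_{L,s}(x)=n^{-1}\sum_jL_s(x-X_j)$, so that $\hat f_n=f_{K,\hat h}$. Finally, for $0<\delta\le1$, let

$$\omega_\delta(x)=\delta+\sup_{|y-x|<\delta}|f(y)-f(x)|.$$

This is bounded, and it decreases to zero as $\delta\downarrow0$ for each $x\in(a,b)$.

**Lemma 1** *Suppose that $\mathbb E|X|<\infty$, $h\to0$ and $nh^2\to\infty$. Let $L$ have compact support and bounded variation. There are random variables $\varepsilon_n=o_P(1)$ such that, for large $n$ and all $s\in[h/2,2h]$,*

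$$\frac1n\sum_{i=1}^n(1+|X_i|)\,\Big|f_{L,s}(X_i)-f(X_i)\int L\Big|\le\varepsilon_n.$$

*Under Assumption 2 (i), $\varepsilon_n\xrightarrow{a.s.}0$.*

**Proof** The total variation of $L_s$ is at most $M/h$, so integration by parts gives

$$|f_{L,s}(x)-(L_s*f)(x)|=\Big|\int L_s(x-y)\,d(F_n-F)(y)\Big|\le MD_n/h.$$

Also $|(L_s*f)(x)-f(x)\int L|\le M\omega_{Mh}(x)$. We may therefore take

$$\varepsilon_n=\frac Mn\sum_i(1+|X_i|)\{D_n/h+\omega_{Mh}(X_i)\}.$$

By (F1), $D_n/h\to0$ in probability, and almost surely under Assumption 2 (i). For each fixed $\delta$, the SLLN bounds the upper limit of $n^{-1}\sum_i(1+|X_i|)\omega_{Mh}(X_i)$ by $\mathbb E\{(1+|X|)\omega_\delta(X)\}$. This tends to zero as $\delta\downarrow0$. $\square$

By the SLLN and monotonicity, as in the Glivenko–Cantelli theorem, $n^{-1}\sum_if(X_i)\mathbf 1\{X_i>t\}\to m(t)$ uniformly in $t$, almost surely. Lemma 1 with $L=K$ and $s=\hat h$ therefore gives

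$$\sup_t|m_n(t)-m(t)|+|G_n(0)-G(0)|\to0.\tag{2}$$

The convergence is almost sure under the hypotheses of Theorem 1, and in probability under those of Theorem 2.

**Proof of Theorem 1** By (2), almost surely $G_n$ is eventually $M$-Lipschitz and $|G_n(t)-G(t)|\le o(1)(1+|t|)$. Hence

$$|R_n(u)-R(u)|\le M|F^{-1}(V_n(u))-F^{-1}(u)|+o(1)(1+|x_u|).$$

This gives (a). It also gives (b), where $F^{-1}$ is bounded and uniformly continuous. For (c), note that $0\le R(u)\le M(1+|x_u|)$ and $\int_0^1x_u^2\,du=\mathbb E(X^2)$. Almost surely, $F_n^{-1}\to F^{-1}$ almost everywhere and $\int_0^1(F_n^{-1})^2=n^{-1}\sum_iX_i^2\to\mathbb E(X^2)$. These two facts imply that $F_n^{-1}\to F^{-1}$ in $L^2(0,1)$. $\square$

From now on, Assumptions 1, 2 (ii) and 3 are in force. Let $G_n^0$ be $G_n$ with $\hat h$ replaced by $h$, and let $B_h(t)=\int\psi_t\,(K_h*f-f)$.

**Lemma 2** *If $b<\infty$, then $f(b-)$ exists. For large $n$ and all $t\in(a,b)$,*

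$$|B_h(t)+h\Delta(t)|\le Mh^2(1+|t|).$$

**Proof** We first show that

$$\int_a^b(1+x^2)f'(x)^2\,dx<\infty.\tag{3}$$

The function $H=(1+x^2)ff'-xf^2$ satisfies

$$H'=(1+x^2)f'^2+(1+x^2)ff''-f^2,$$

and the last two terms are integrable. So the integral in (3) converges at $b$ provided that $\liminf_{x\uparrow b}H(x)<\infty$. This is clear if $f'\le0$ at points arbitrarily close to $b$. Otherwise $f$ is increasing near $b$, hence bounded away from zero there, and so $b<\infty$. Then $\int f|f''|<\infty$ makes $f''$ integrable near $b$, so that $f'$ and $H$ are bounded there. Reflection gives convergence at $a$, which proves (3).

It follows that $(ff')'=f'^2+ff''$ is integrable. Hence $f^2$ is Lipschitz on $(a,b)$, and $f(b-)$ exists if $b<\infty$. It also follows that $\|\psi_t'\|_2\le M(1+|t|)$, where $\|\cdot\|_2$ is the norm of $L^2(a,b)$.

By the symmetry of $K$ and a change of variable,

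$$B_h(t)=-\int_0^dK(z)J(hz)\,dz,\qquad J(y)=\int\{\psi_t(x+y)-\psi_t(x)\}\{f(x+y)-f(x)\}\,dx.$$

For $0<y<b-a$, only three ranges of $x$ contribute to $J(y)$.

- The range $(a,b-y)$ contributes at most $y^2\|\psi_t'\|_2\|f'\|_2\le My^2(1+|t|)$ in absolute value, by the Cauchy–Schwarz inequality.
- If $a>-\infty$, the range $(a-y,a)$ contributes $\int_a^{a+y}\phi_tf^2\le My^2$, because $t>a$.
- If $b<\infty$, the range $(b-y,b)$ contributes $\int_{b-y}^b\phi_tf^2$. The integrand is $M(1+|t|)$-Lipschitz, so this differs from $y(b-t)f(b-)^2$ by at most $My^2(1+|t|)$.

Putting $y=hz$ and integrating against $K$ completes the proof. $\square$

**Lemma 3** *Let*

$$N_n(t)=G_n^0(t)-G(t)-B_h(t)-\frac2n\sum_i\{\psi_t(X_i)-G(t)\}.$$

*Then $n\,\mathbb E\{N_n(t)^2\}\le o(1)(1+t^2)$.*

**Proof** We have $N_n(t)=n^{-2}\sum_{i,j}p(X_i,X_j)$, where

$$p(x,y)=\phi_t(x)K_h(x-y)-\psi_t(x)-\psi_t(y)+G(t)-B_h(t).$$

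Here $\mathbb E\,p(X_1,X_2)=0$ and $|p(x,y)|\le M(1+|t|)(1+|x|+|y|)/h$. Up to the centring constant $B_h(t)$, the functions $\mathbb E\,p(x,X)$ and $\mathbb E\,p(X,x)$ are

$$\phi_t(x)(K_h*f-f)(x)\quad\text{and}\quad(K_h*\psi_t-\psi_t)(x).$$

Both are at most $M(1+|t|)(1+|x|)\omega_{Mh}(x)$ in absolute value. By dominated convergence, their variances at $x=X$ are at most $o(1)(1+t^2)$.

Now expand $\mathbb E\{\sum_{i,j}p(X_i,X_j)\}^2$. At most $4n^3$ terms involve two off-diagonal pairs with exactly one common index. Conditioning on the common variable bounds each of them by $o(1)(1+t^2)$. At most $7n^2$ terms involve no more than two distinct indices, and each is at most $M(1+t^2)/h^2$. All other terms vanish by independence. Thus

$$n\,\mathbb E\{N_n(t)^2\}\le\{o(1)+M/(nh^2)\}(1+t^2).\qquad\square$$

**Proof of Theorem 2** Write $r_n(u)=r_{1n}(x_u)+r_{2n}(u)$, where

$$r_{1n}(t)=\sqrt n\{G_n(t)-G_n^0(t)\}+\sqrt n\{B_h(t)+h\Delta(t)\}+\sqrt nN_n(t),$$

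$$r_{2n}(u)=\sqrt n\{G_n(F_n^{-1}(u))-G_n(x_u)\}-\alpha_n(u)\mu(u)/q(u).$$

To treat $r_{1n}$, let $L(z)=\{zK(z)\}'$ for $|z|<d$, and $L(z)=0$ otherwise. Then $L$ has bounded variation and $\int L=0$. The map $s\mapsto f_{K,s}(x)$ is locally Lipschitz, with derivative $-f_{L,s}(x)/s$ almost everywhere. Integrate from $h$ to $\hat h$ and apply Lemma 1. On the event $\hat h\in[h/2,2h]$, whose probability tends to one, this gives

$$|G_n(t)-G_n^0(t)|\le(1+|t|)\,\varepsilon_n\,|\log(\hat\sigma/\sigma)|=(1+|t|)\,o_P(n^{-1/2}).$$

Together with Lemma 2 and $nh^4\to0$, we obtain

$$|r_{1n}(t)|\le o_P(1)(1+|t|)+\sqrt n|N_n(t)|,\qquad t\in(a,b).\tag{4}$$

By Lemma 3, $r_{1n}(x_u)=o_P(1)$.

To treat $r_{2n}$, define

$$\lambda_n(u)=q(u)\frac{F^{-1}(V_n(u))-F^{-1}(u)}{V_n(u)-u},\qquad 
\rho_n(u)=\lambda_n(u)\int_0^1m_n\big(x_u+\theta\{F_n^{-1}(u)-x_u\}\big)\,d\theta,$$

with $\lambda_n(u)=1$ if $V_n(u)=u$. Since $G_n(t)=\int_t^\infty m_n$, we have the exact identity

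$$q(u)r_{2n}(u)=-\big[\sqrt n\{V_n(u)-u\}+\alpha_n(u)\big]\rho_n(u)+\alpha_n(u)\{\rho_n(u)-\mu(u)\}.$$

For $u\in I_k$ we have $\alpha_n(V_n(u))=\sqrt n\{k/n-V_n(u)\}$. The square bracket therefore differs from $\alpha_n(u)-\alpha_n(V_n(u))$ by at most $n^{-1/2}$, and it is $o_P(1)$ uniformly in $u$ by (F2). As $\sup|\alpha_n|=O_P(1)$ by (F1) and $\mu$ is bounded,

$$q(u)|r_{2n}(u)|\le o_P(1)+O_P(1)\,|\rho_n(u)-\mu(u)|.\tag{5}$$

Because $q(u)>0$, the function $F^{-1}$ has derivative $1/q(u)$ at $u$. Hence $\lambda_n(u)\to1$ and $F_n^{-1}(u)\to x_u$ almost surely. By (2) and the continuity of $m$,

$$\rho_n(u)\xrightarrow{P}m(x_u)=\mu(u).\tag{6}$$

Thus $r_{2n}(u)=o_P(1)$. The central limit theorem gives the last assertion. $\square$

Only one more bound is needed for the global result.

**Lemma 4** *Under the hypotheses of Theorem 3, $\sup_{0<u\le1-1/n}\lambda_n(u)=O_P(1)$.*

**Proof** By the mean value theorem, $\lambda_n(u)=q(u)/q(v)$ for some $v$ between $u$ and $V_n(u)$. Let $\ell(u)=\log\{u/(1-u)\}$. Condition (1) says that $|(\log q)'|\le\gamma\ell'$, so

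$$\lambda_n(u)\le\exp\{\gamma|\ell(V_n(u))-\ell(u)|\}.$$

By (F3), the variable $\xi_n=\max_{k\le n}|\ell(U_{k:n})-\ell(k/(n+1))|$ has the law of

$$\max_{k\le n}\Big|\log\frac{S_k}k-\log\frac{S_{n+1}-S_k}{n+1-k}\Big|.$$

The SLLN gives $\sup_{k\ge1}|\log(S_k/k)|<\infty$ almost surely. Reversing the order of the summands deals with the second logarithm, so $\xi_n=O_P(1)$.

If $u\in I_k$ with $2\le k\le n-1$, then $|\ell(u)-\ell(k/(n+1))|\le\log2$. If $U_{1:n}\le u\le1/n$, then $\ell(U_{1:n})\le\ell(u)\le\ell(1/(n+1))+\log2$. In both cases $\lambda_n(u)\le2^\gamma e^{\gamma\xi_n}$.

There remains the case $u\in I_1$ with $u<U_{1:n}$, in which $u\le v\le U_{1:n}$. The hypothesis at $a$ provides $\delta>0$ such that $q(u)\le2q(v)$ whenever $0<u\le v\le\delta$. Since $P(U_{1:n}\le\delta)\to1$, the lemma follows. $\square$

**Proof of Theorem 3** Since $\int_0^1(1+x_u^2)w(u)\,du<\infty$, inequality (4), Lemma 3 and Fubini's theorem give $\|r_{1n}\circ F^{-1}\|_w=o_P(1)$.

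By (6) and bounded convergence, for every $c>0$,

$$\mathbb E\int_0^1\min\big[\{\rho_n(u)-\mu(u)\}^2,c\big]\,du\to0.$$

By Lemma 4 and (2), $\sup_{0<u\le1-1/n}|\rho_n(u)-\mu(u)|=O_P(1)$, so the truncation can be removed in probability on $(0,1-1/n]$. Then (5) yields $\int_0^{1-1/n}r_{2n}^2w=o_P(1)$.

It remains to consider $I_n$, where $R_n=0$. From $q(u)|Y_1(u)|\le M(1+|X_1|+|x_u|)$ we get $\mathbb E\|Y_1\|_w^2<\infty$. As $R(1-)=0$ and $\Delta(x_u)$ is bounded near $u=1$,

$$\mathbb E\int_{I_n}r_n^2w\le M\sup_{1-1/n<u<1}\{R(u)-h\Delta(x_u)\}^2+\int_{I_n}\mathbb E\{Y_1(u)^2\}w(u)\,du\to0.$$

Hence $\|r_n\|_w=o_P(1)$, and the central limit theorem in $L^2(w)$ completes the proof. $\square$

**Proof of Corollary 1** In case (a), $\Delta\equiv0$, and the claims follow from Theorems 2 and 3 and the continuity of the norm. In case (b), $\Delta>0$ on $(a,b)$ and $\sqrt n\,h\to\infty$. The deterministic term $-\sqrt n\,h\Delta(x_u)$ then diverges, both pointwise and in norm over $(0,1-1/n]$, while the rest of $\sqrt n(R_n-R)$ is bounded in probability. $\square$
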